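# Constructing Generalized Integrity Bases for SO(3) Covariants with Symmetric Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrity basis writes every equivariant polynomial in exactly one way. For maps from $n\ge3$ vectors to a spherical tensor of type $l\ge n-1$, no ordinary integrity basis exists. Dhont, Cassam-Chenaï and Patras conjectured that a generalized one exists, with coefficients in a nested family of polynomial rings, and that it can be read from a positive expansion of the Molien function. We construct such a basis in closed form for all $n$ and $l$. Its elements are symmetric tensor networks indexed by lattice paths, and it uses $n-1$ nested rings, which is the minimum possible. We also show that the particular expansions proposed as a guide cannot be realized for any $n\ge4$ once $l$ is large.

## 1 Introduction

The multipole moments of a molecule are equivariant functions of its relative position vectors. To fit such a function by polynomials, one wants an expansion that is complete and has no redundant coefficient. For finite groups this is provided by an integrity basis: finitely many *secondary covariants*, each multiplied by an arbitrary polynomial in a fixed list of *primary invariants*.

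For $SO(3)$ the module of covariants need not be free, and then no such expansion exists. Dhont, Cassam-Chenaï and Patras [2, 3], following the planar case [4], proposed to let each secondary covariant use only an initial segment of the primary invariants. They computed the Molien function $g_l(t)$ for up to five vectors and rewrote it as

$$
g_l(t)=\sum_{s=2n-1}^{3n-3}\frac{Q_s(t)}{(1-t^2)^s}. \tag{1}
$$

We separate their conjectural picture into three assertions, in our own wording.

- **(A)** For all $n$ and $l$, there is an expansion (1) whose numerators have nonnegative integer coefficients.
- **(B)** The covariants have a generalized integrity basis of this shape.
- **(C)** The numerators found by repeated division by $1-t^2$ count the secondary covariants of such a basis.

Our starting point is the tensor network description of Zhang, Wang, Zhang, Dong and He [1]. They treat the output as one more input, form closed invariant networks, and then delete the output node. For vector inputs this gives a spanning family of networks that contain a single projector $P_l$. We evaluate the closed networks on null vectors, where each becomes a monomial attached to a graph with even degrees. The linear relations can then be removed by a triangular argument.

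We obtain three results.

1. We prove (A) and (B) with an explicit basis for all $n\ge2$ and $l\ge0$. The primary invariants are sums of scalar products and do not depend on $l$ (Proposition 3.2).
2. We prove that for $l\ge n-1$ every generalized integrity basis uses all the levels $2n-1,\dots,3n-3$, whatever its primary invariants are (Proposition 4.2).
3. We disprove (C). It fails for four vectors when $l=4$ or $l\ge8$, and for every $n\ge4$ when $l$ is large (Proposition 5.3).

## 2 Preliminaries

### 2.1 Covariants

Let $x_1,\dots,x_n\in\mathbb R^3$, with $n\ge2$. We identify the space $V_l$ of spherical tensors of type $l$ with the traceless symmetric tensors of rank $l$. The orthogonal projection is $P_l:(\mathbb R^3)^{\otimes l}\to V_l$.

A *covariant of type $l$* is an $SO(3)$ equivariant polynomial map $(\mathbb R^3)^n\to V_l$. These maps form a graded module $M_l$ over the invariant ring $M_0$. Its Molien function is $g_l(t)=\sum_d\dim (M_l)_d\,t^d$.

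### 2.2 Generalized integrity bases

**Definition 2.1.** A *generalized integrity basis* of $M_l$ consists of algebraically independent homogeneous invariants $\eta_1,\dots,\eta_{3n-3}$ and finite sets $B_0,\dots,B_{3n-3}$ of homogeneous covariants, such that every $f\in M_l$ has exactly one expression

$$
f=\sum_s\sum_{b\in B_s}q_b(\eta_1,\dots,\eta_s)\,b
$$

with real polynomials $q_b$. The elements of $B_s$ have *level* $s$.

An ordinary integrity basis has only the level $3n-3$. If all $\eta_i$ are quadratic, then $g_l=\sum_sQ_s/(1-t^2)^s$ with $Q_s=\sum_{b\in B_s}t^{\deg b}$. In that case we say that the basis *realizes* this expansion.

### 2.3 Tensor networks from quaternion words

Regard vectors as imaginary quaternions, so that $xy=-x\cdot y+x\times y$. For a word $w=x_{i_1}\cdots x_{i_r}$, the scalar $\operatorname{Re}w$ is invariant and the vector $\operatorname{Im}w$ is equivariant. Both are sums of networks made from the inputs, $\delta_{ij}$ and $\epsilon_{ijk}$. For example,

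$$
\operatorname{Re}(x_ix_j)=-x_i\cdot x_j,\qquad \operatorname{Im}(x_ix_j)=x_i\times x_j,\qquad \operatorname{Re}(x_ix_jx_k)=-(x_i\times x_j)\cdot x_k .
$$

## 3 Tensor network integrity bases

### 3.1 Primary invariants

We use the following $3n-3$ quadratic invariants, in this order:

$$
\theta_i=x_i\cdot x_i\quad(1\le i\le n),\qquad
\theta_{n+k}=\sum_{\substack{i<j\\ i+j=k+2}}x_i\cdot x_j\quad(1\le k\le 2n-3). \tag{2}
$$

### 3.2 Secondary covariants

A *label* is a triple $(\tau,F,S)$ of the following kind.

- The *tail* $\tau$ is a sequence $1\le\tau_1\le\dots\le\tau_{2l}\le n$. Put $a=\min(\tau_1,n-1)$, with $a=n-1$ if $l=0$.
- The *path* $F$ runs from $(1,2)$ to $(a,n)$ through pairs $(i,j)$ with $i<j$. Each step raises either $i$ or $j$ by one. We identify $F$ with its set of $n+a-2$ pairs.
- $S$ is a subset of $F$.

A *corner* of $F$ is a pair that is entered by an $i$-step and left by a $j$-step. Let $C(F)$ be the set of corners.

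A label defines a multigraph on the input nodes $1,\dots,n$ and an output node $\infty$. It has one edge $ij$ for each pair in $C(F)$, one edge $ij$ for each pair in $S$, and the $2l$ edges $\tau_k\infty$. We call the label *even* if all nodes have even degree. Its *level* is $2n-2+a$.

**Lemma 3.1.** The number of even labels of level $2n-2+a$ is

$$
2^{a-1}\,\frac{n-a}{n-1}\binom{n+a-3}{a-1}\,m_a,
$$

where $m_a=\binom{2l+n-a-1}{n-a}$ for $1\le a\le n-2$, and $m_{n-1}=2l+1$.

The count is carried out in Appendix A.

For an even label, split the edges into closed trails in any way, and cut the trails at each visit to $\infty$. This leaves $l$ trails from $\infty$ to $\infty$, together with some closed trails that avoid $\infty$. Reading the input nodes along them gives words $w_1,\dots,w_l$ and $c_1,\dots,c_r$, respectively. The base point of a closed trail is not repeated at the end of its word. Define

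$$
b_{\tau,F,S}=\operatorname{Re}c_1\cdots\operatorname{Re}c_r\;P_l\big(\operatorname{Im}w_1\otimes\dots\otimes\operatorname{Im}w_l\big). \tag{3}
$$

This is a covariant of degree $l+|C(F)|+|S|$. We fix one splitting for each label, and the results hold for every such choice.

### 3.3 Unique expansion of covariants

**Proposition 3.2.** For all $n\ge2$ and $l\ge0$, the invariants (2) and the networks (3) form a generalized integrity basis. That is, every $f\in M_l$ has exactly one expression

$$
f=\sum_{(\tau,F,S)\ \mathrm{even}}q_{\tau,F,S}(\theta_1,\dots,\theta_{2n-2+a})\;b_{\tau,F,S}.
$$

Appendix B contains the proof. This establishes (B), and counting degrees gives (A).

**Corollary 3.3.** The expansion (1) holds with $Q_s(t)=\sum t^{\,l+|C(F)|+|S|}$, where the sum runs over the even labels of level $s$.

The $\theta_i$ are unchanged by inversion. Keeping only the networks of even degree, or only those of odd degree, therefore gives a generalized integrity basis for each irreducible output of $O(3)$. Cartesian outputs are handled by splitting them into spherical components.

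## 4 The number of levels

The lowest level is constrained by the depth of $M_l$. This is the maximal length of a regular sequence on $M_l$ consisting of homogeneous invariants of positive degree.

**Lemma 4.1.** Let $n\ge3$. The depth of $M_l$ is $3n-3$ if $l\le n-2$, and $2n-1$ if $l\ge n-1$.

This lemma belongs to the known theory of $SL_2$ covariants [11]. A short proof is included in Appendix C. For $l\le n-2$ it implies that $M_l$ is free over $\mathbb R[\theta_1,\dots,\theta_{3n-3}]$. By the graded Nakayama lemma, a subset of the networks (3) is then an ordinary integrity basis. For all other $l$, none of our levels can be dropped.

**Proposition 4.2.** Let $n\ge3$ and $l\ge n-1$. In every generalized integrity basis of $M_l$, the sets $B_{2n-1},\dots,B_{3n-3}$ are all nonempty.

The primary invariants may have any degrees here. The proof is also in Appendix C.

## 5 Expansions obtained by division

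The expansion (1) is not unique. Those in [3] put covariants of the lowest degree $l$ at the highest levels. For large $l$ they take the fully divided form

$$
Q_s(t)=\alpha_st^l+\beta_st^{l+1}\qquad\text{for all }s\ge2n. \tag{4}
$$

The next two lemmas limit how many covariants of degree $l$ the high levels can hold. Let $N(d)$ be the dimension of the space of forms of degree $d$ in $n$ variables, with $N(d)=0$ for $d<0$. Put $e=(n-2)2^{n-2}$.

**Lemma 5.1.** Let $n\ge4$, and let $\eta_1,\dots,\eta_{2n}$ be algebraically independent quadratic invariants. At most $N(l)-N(l-e)$ covariants of type $l$ and degree $l$ are linearly independent over $\mathbb R[\eta_1,\dots,\eta_{2n}]$.

**Lemma 5.2.** Let $n=4$, and let $\eta_1,\dots,\eta_9$ be algebraically independent quadratic invariants. At most $34$ covariants of type $4$ and degree $4$ are linearly independent over $\mathbb R[\eta_1,\dots,\eta_9]$.

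Both lemmas are proved in Appendix D. They give the following counterexamples to (C), as shown in Appendix E.

**Proposition 5.3.**

1. For $n=4$, the expansion in [3, Eqs. (25)–(27) and Table 3] is not realized by any generalized integrity basis if $l=4$ or $l\ge8$.
2. For each $n\ge4$ and all sufficiently large $l$, no expansion satisfying (4) is realized.

## 6 Examples with three and four vectors

**Three vectors.** Corollary 3.3 gives

$$
t^{-l}g_l=\frac{(l+1)(1+t^3)+l(t+t^2)}{(1-t^2)^6}+\frac{\binom{l+1}2(1+2t)+\binom l2t^2}{(1-t^2)^5}.
$$

Over a common denominator, this agrees with [3, Eq. (22)].

**Four vectors, scalar output.** Write $[ijk]=(x_i\times x_j)\cdot x_k$. Up to sign, the two paths contribute the following invariants.

| Path | Corners | Secondary invariants |
|---|---|---|
| $12,13,14,24,34$ | none | $1,\ [124],\ [134],\ \operatorname{Re}(x_1x_2x_4x_3)$ |
| $12,13,23,24,34$ | $23$ | $x_2\cdot x_3,\ [123],\ [234],\ [123][234]$ |

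Their degrees give the known numerator $1+t^2+4t^3+t^4+t^6$.

**Four vectors, type 2.** The label with $\tau=(2,2,3,4)$, $F=\{12,13,23,24\}$ and $S=\{24\}$ is even and has level $8$. The trails $\infty,2,3,\infty$ and $\infty,2,4,\infty$ give the network $P_2\big((x_2\times x_3)\otimes(x_2\times x_4)\big)$.

**Four vectors, type 4.** The expansion in [3, Table 3] is

$$
t^{-4}g_4=\frac{35+36t+t^2}{(1-t^2)^9}+\frac{36t+19t^2}{(1-t^2)^8}+\frac{12t+15t^2+4t^3}{(1-t^2)^7}. \tag{5}
$$

This identity is correct, but no basis realizes it. Our basis realizes the expansion of the same function with

$$
\begin{aligned}
t^{-4}Q_9&=5+4t+13t^2+28t^3+13t^4+4t^5+5t^6,\\
t^{-4}Q_8&=10+20t+42t^2+46t^3+20t^4+6t^5,\\
t^{-4}Q_7&=20+60t+30t^2+10t^3 .
\end{aligned}
$$

## 7 Related work

**Generators and integrity bases.** Generators for vector invariants go back to Weyl [5]. Network generators for equivariant maps are given in [1], and algorithms for minimal generating sets in [15]. A generating set does not in general give unique coefficients. The closest earlier work is [2, 3, 4], where the present problem is posed and generalized integrity bases are built for small numbers of vectors.

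**Decompositions of modules.** Rees [6] and Baclawski and Garsia [7] obtained nested decompositions after a generic choice of parameters. Combined with the depth in Lemma 4.1, their method gives another route to the bare existence statements (A) and (B). It does not give formulas for the parameters, the covariants or the numerators. Erickson and Hunziker [12] use lattice paths to construct Stanley decompositions of modules of covariants for classical groups. Their coefficient rings vary with the paths, and for orthogonal groups their outputs are exterior powers of the defining representation.

**Methods.** The spinor description of null vectors and the straightening law are classical [14]. Parameters given by sums over the ranks of a poset, and bases read from a shelling, come from Garsia [8], Kind and Kleinschmidt [9], and the theory of Hodge algebras [10]. We apply these ideas to squared brackets, after reducing modulo the squared lengths of the inputs. This is what keeps all primary invariants quadratic and makes the rings nested.

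## 8 Conclusion and Discussion

Every polynomial $SO(3)$ or $O(3)$ equivariant map of vectors has a unique expansion in the networks (3), with one list of primary invariants for all output types. Whenever an ordinary integrity basis does not exist, the number of levels in this expansion is minimal. Positivity of an expansion of the Molien function is not sufficient for it to be realized.

Several questions remain. We have not minimized the number of secondary covariants, and for $1\le l\le n-2$ we have no closed rule selecting an ordinary integrity basis from our list. We also do not decide whether division always produces nonnegative numerators, or whether the expansions of [3] for $n=4$ and $l=3,5,6,7$ are realized.

## Appendix A. Proof of Lemma 3.1

There are $m_a$ tails with a given value of $a$. A path has $a-1$ steps in $i$ and $n-2$ steps in $j$, and no initial segment has more steps in $i$ than in $j$. The ballot theorem gives $\frac{n-a}{n-1}\binom{n+a-3}{a-1}$ paths.

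Viewed as edges, the pairs in $F$ form a connected graph on $\{1,\dots,n\}$. Indeed, consecutive pairs share a node, and every node occurs. The cycle space of this graph over $\mathbb F_2$ has dimension $(n+a-2)-(n-1)=a-1$.

The edges from $\tau$ and $C(F)$ leave an even number of input nodes with odd degree. By connectedness, some $S\subseteq F$ has odd degree at exactly these nodes. All such $S$ form a coset of the cycle space, so there are $2^{a-1}$ of them. ∎

## Appendix B. Proof of Proposition 3.2

All proposed basis elements are real, so we may work over $\mathbb C$.

**Step 1: closing the network on null vectors.** Identify the complex quaternions with $2\times2$ matrices. Vectors become traceless matrices, $\operatorname{Re}=\frac12\operatorname{tr}$, and rotations are conjugations by $SL_2$.

For $\psi,\phi\in\mathbb C^2$, put $[\psi,\phi]=\det(\psi,\phi)$, and let $\nu(\psi)$ be the matrix $\phi\mapsto[\psi,\phi]\psi$. It is a null vector, depends equivariantly on $\psi$, and satisfies

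$$
\operatorname{tr}\big(\nu(\psi_1)\cdots\nu(\psi_r)\big)=[\psi_1,\psi_2][\psi_2,\psi_3]\cdots[\psi_r,\psi_1],\qquad
\nu(\psi)\cdot\nu(\phi)=\tfrac12[\psi,\phi]^2. \tag{6}
$$

Let $D_l$ be the space of $SL_2$ invariant polynomials in $\psi_1,\dots,\psi_{n+1}$ that have degree $2l$ in $\psi_{n+1}$. The index $n+1$ represents the output node $\infty$. Let $E_l\subseteq D_l$ consist of the polynomials that are even in every $\psi_i$. Define $\rho:M_l\to E_l$ by

$$
\rho(f)=f\big(\nu(\psi_1),\dots,\nu(\psi_n)\big)\cdot\nu(\psi_{n+1})^{\otimes l}.
$$

The harmonic decomposition in each variable gives $M_l=\mathbb C[\theta_1,\dots,\theta_n]\otimes H_l$, where $H_l$ consists of the covariants that are harmonic in every $x_i$. Substitution of $\nu(\psi)$ maps harmonic polynomials of degree $d$ isomorphically onto binary forms of degree $2d$, since it is a nonzero map between irreducible representations. Contraction with $\nu(\psi)^{\otimes l}$ does the same for $V_l$. Thus $\rho$ maps $H_l$ isomorphically onto $E_l$, and its kernel is $(\theta_1,\dots,\theta_n)M_l$.

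Consequently, homogeneous covariants whose images form a linear basis of $E_l$ form a basis of $M_l$ over $\mathbb C[\theta_1,\dots,\theta_n]$.

Write $p_{ij}=[\psi_i,\psi_j]$. For $3\le k\le2n-1$ and for any label, put

$$
\vartheta_k=\sum_{\substack{i<j\le n\\ i+j=k}}p_{ij}^2,\qquad
\mu_{\tau,F,S}=\prod_{r=1}^{2l}p_{\tau_r,n+1}\prod_{(i,j)\in C(F)}p_{ij}\prod_{(i,j)\in S}p_{ij}.
$$

By (6), $\rho(\theta_{n+k}f)=\frac12\vartheta_{k+2}\,\rho(f)$. For a null vector $\nu$, the tensor $\nu^{\otimes l}$ is traceless and symmetric. Hence

$$
P_l(\operatorname{Im}w_1\otimes\dots\otimes\operatorname{Im}w_l)\cdot\nu^{\otimes l}=\prod_{r=1}^l\Big(-\tfrac12\operatorname{tr}(w_r\nu)\Big).
$$

Applying (6) to each trail shows that $\rho(b_{\tau,F,S})$ is a nonzero multiple of $\mu_{\tau,F,S}$.

It now suffices to prove that the products

$$
\mu_{\tau,F,S}\,\vartheta_3^{\alpha_3}\cdots\vartheta_{n+a}^{\alpha_{n+a}},\qquad\alpha_k\ge0, \tag{7}
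$$

taken over **all** labels, form a basis of $D_l$. Each product has a definite parity in each $\psi_i$, so those with even labels will then form a basis of $E_l$.

**Step 2: straightening.** Order the pairs $1\le i<j\le n+1$ componentwise. A monomial in the $p_{ij}$ is *standard* if its factors form a chain. The standard monomials are a basis of the $SL_2$ invariants [14, §§3.1–3.2]. Those in $D_l$ consist of a tail $\prod_rp_{\tau_r,n+1}$ and a monomial supported on a chain in

$$
\Pi_a=\{(i,j):i<j\le n,\ i\le a\},
$$

where $a$ is determined by $\tau$ as in Section 3.2.

Give $p_{ij}$ the weight $(i+j)^2$. Every incomparable product has the form $p_{im}p_{jk}$ with $i<j<k<m$, and

$$
p_{im}p_{jk}=p_{ik}p_{jm}-p_{ij}p_{km}.
$$

The two terms on the right exceed the left side in weight by $2(j-i)(m-k)$ and $2(k-i)(m-j)$. There are finitely many monomials of each degree. Therefore every nonstandard monomial is a combination of standard monomials of strictly larger weight.

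**Step 3: the path of a chain.** Given a chain $\sigma\subseteq\Pi_a$, adjoin $(1,2)$ and $(a,n)$. Join consecutive elements by taking all $j$-steps before all $i$-steps, and call the resulting path $F(\sigma)$. It is the unique path $F$ with

$$
C(F)\subseteq\sigma\subseteq F.
$$

Among paths through $\sigma$, it has the smallest first coordinate on every line $i+j=k$. It is therefore the unique minimizer of $h(F)=\sum_{(i,j)\in F}i$ among those paths. Taking $\sigma=C(F)$ gives, for paths with the same endpoint,

$$
F'\supseteq C(F),\quad F'\ne F\quad\Longrightarrow\quad h(F')>h(F). \tag{8}
$$

**Step 4: triangularity.** Expand (7) into monomials without straightening. All of them have the same weight and the same tail. The path $F$ contains exactly one pair on each line $i+j=k$, for $3\le k\le n+a$. So exactly one monomial has all its factors outside the tail in $F$. It is standard and has coefficient $1$. Call it the leading monomial.

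Any other monomial is of one of two kinds.

- It is nonstandard. Then it straightens to monomials of larger weight.
- It is standard, and its support $\sigma$ outside the tail contains $C(F)$ but is not contained in $F$. Then $h(F(\sigma))>h(F)$ by (8).

Every standard monomial is the leading monomial of exactly one product (7). To recover the product, read off $\tau$ and set $F=F(\sigma)$. Subtract one from the exponent at each corner. The remaining exponents, divided by two, have remainders that give $S$ and quotients that give the $\alpha_k$.

In each degree, order the standard monomials first by weight and then by $h(F(\sigma))$. The matrix expressing the products (7) in this basis is unitriangular. Hence (7) is a basis of $D_l$.

Finally, uniqueness of the coefficient of $b=1$ for $l=0$ shows that the $\theta_i$ are algebraically independent. ∎

## Appendix C. Proofs of Lemma 4.1 and Proposition 4.2

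**Proof of Lemma 4.1.** By Appendix B, the $\theta_i$ are a system of parameters of $M_0$, and the $\vartheta_k$ are one of $D_0$. Also $\operatorname{depth}M_l=n+\operatorname{depth}E_l$. The depth of $E_l$ is the least $i$ for which the local cohomology $H^i_{(\vartheta)}(E_l)$ is nonzero.

The ring $D_0$ is the homogeneous coordinate ring of the Grassmannian $\mathrm{Gr}(2,n)$. Let $\mathcal S$ be its tautological bundle, and put $\mathcal E=\operatorname{Sym}^{2l}\mathcal S^*$. The Borel–Weil theorem gives $D_l=\bigoplus_{d\in\mathbb Z}H^0(\mathcal E(d))$. Thus $H^i_{(\vartheta)}(D_l)=0$ for $i\le1$, and

$$
H^i_{(\vartheta)}(D_l)=\bigoplus_dH^{i-1}(\mathcal E(d))\qquad(i\ge2).
$$

The module $E_l$ is the part of $D_l$ fixed by $\{\pm1\}^n\subset GL_n$. Its local cohomology is therefore the sum of those weight spaces whose $n$ coordinates are all even.

By Bott's theorem [13, §4.1], $\mathcal E(d)$ has cohomology only in degrees $0$, $n-2$ and $2n-4$. Degree $n-2$ occurs exactly when $-2l-1\le d\le1-n$. In that case the cohomology is the irreducible $GL_n$ module of highest weight

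$$
(d+2l,\,-1,\dots,-1,\,d+n-2).
$$

If $l\ge n-1$, take $d=-l$. The coordinates of the highest weight sum to zero, so the zero weight occurs. Hence $\operatorname{depth}E_l=n-1$.

If $l\le n-2$, tensor with the determinant. The highest weight becomes $(u,0,\dots,0,-v)$, with $u,v\ge0$ and $u+v=2l-n+2<n$. Every weight of this module has $\ell^1$ norm at most $u+v$, so its coordinates cannot all be odd. The original module thus has no weight with all coordinates even. Hence $\operatorname{depth}E_l=2n-3$. ∎

**Proof of Proposition 4.2.** Put $R_s=\mathbb R[\eta_1,\dots,\eta_s]$. If $s_0$ is the lowest nonempty level, then $M_l$ is free over $R_{s_0}$. Lemma 4.1 gives $s_0\le2n-1$. It remains to show that an empty level forces all lower levels to be empty.

Set $M^{(3n-3)}=M_l$. Recursively, let $M^{(s-1)}=M^{(s)}/R_sB_s$, regarded as an $R_{s-1}$-module. As a vector space, $M^{(s)}=\bigoplus_{r\le s}R_rB_r$. In particular, $M^{(s)}$ is finitely generated over $R_s$, and $R_sB_s$ is a free submodule.

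We claim that $M^{(s)}$ is torsion-free over $R_s$. This is clear for $s=3n-3$. Assume it for $s$. The quotient $M^{(s)}/R_sB_s$ is finitely generated over $R_{s-1}$. By the Cayley–Hamilton theorem, it is killed by a monic polynomial $g\in R_{s-1}[\eta_s]$.

Suppose that $fm\in R_sB_s$, where $m\in M^{(s)}$ and $0\ne f\in R_{s-1}$. The polynomials $f$ and $g$ are coprime, and $g(fm)=f(gm)$ holds in the free module $R_sB_s$. So $fm=fm'$ for some $m'\in R_sB_s$. Since $M^{(s)}$ is torsion-free, $m=m'$. This proves the claim for $s-1$.

If $B_s$ is empty, then $g$ kills the torsion-free module $M^{(s)}$. So $M^{(s)}=0$, and all lower levels are empty. ∎

## Appendix D. Proofs of Lemmas 5.1 and 5.2

We work over $\mathbb C$. Fix a nonzero null vector $\nu$, and put $y_i=\nu\cdot x_i$. The map $f\mapsto f\cdot\nu^{\otimes l}$ is $M_0$-linear. It is injective on $M_l$, by equivariance and the irreducibility of $V_l$. By Proposition 3.2, the covariants of degree $l$ are spanned by the $P_l(x_{i_1}\otimes\dots\otimes x_{i_l})$. They therefore correspond to the space $\mathbb C[y]_l$ of forms of degree $l$ in $y_1,\dots,y_n$.

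**A Hilbert polynomial.** Let $n\ge4$. Counting weights gives $g_l=(1-t)^{-n}(W_l-W_{l+1})$, where $W_l$ is the coefficient of $z^l$ in $\big((1-tz)(1-t/z)\big)^{-n}$. Its value is [3, §2.1.7]

$$
W_l=\frac{t^l}{(1-t^2)^{2n-1}}\sum_{k=0}^{n-1}\binom{n+l-1}{k}\binom{2n-2-k}{n-1}t^{2(n-1-k)}(1-t^2)^k .
$$

Put $T_l=t^{-l}(1-t^2)^{2n-1}g_l$ and $u=1-t$. Then

$$
T_l=\sum_{k=0}^{n-1}\binom{2n-2-k}{n-1}t^{2(n-1-k)}(1+t)^k\,u^{k-n}\left[u\binom{n+l}{k}-\binom{n+l-1}{k-1}\right]. \tag{9}
$$

The only finite pole is at $t=1$, and the polynomial part has degree at most $n-1$. For $m\ge n$, the coefficient of $t^m$ is therefore the polynomial

$$
\pi_l(m)=\sum_{j\ge1}\binom{m+j-1}{j-1}\,[u^{-j}]T_l .
$$

In the polar part of (9), the highest power of $l$ is $l^{n-2}$. It occurs only in the coefficient of $u^{-1}$, in the terms $k=n-1$ and $k=n-2$. Since $n2^{n-2}-2^{n-1}=e$, for fixed $m$ we get

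$$
\pi_l(m)=\frac{e\,l^{n-2}}{(n-2)!}+O(l^{n-3}). \tag{10}
$$

**Proof of Lemma 5.1.** Let $r(l)$ be the rank of the $\mathbb C[\eta]$-module generated by $\mathbb C[y]_l$. Writing $\mathbb C[\eta]_k$ for the forms of degree $k$ in the $\eta_i$, we have

$$
r(l)=\lim_{k\to\infty}\frac{\dim\big(\mathbb C[\eta]_k\,\mathbb C[y]_l\big)}{\binom{k+2n-1}{2n-1}} .
$$

Each numerator is the rank of a matrix that depends polynomially on the coefficients of $\eta$. These ranks are all maximal outside countably many proper closed sets. It is enough to bound $r(l)$ for such an $\eta$, and we may impose further nonempty open conditions.

First, we require $\eta_1,\dots,\eta_{2n-1}$ to be a regular sequence on $\mathbb C[x]$. This open condition is nonempty. Indeed, by Proposition 3.2, $\mathbb C[x]\cong\bigoplus_lV_l\otimes M_l$ is free over $\mathbb C[\theta_1,\dots,\theta_{2n-1}]$.

Second, we require $\mathbb C(\eta,y)$ to have transcendence degree $3n-1$. The scalar products and the $y_i$ determine a generic input up to the stabilizer of $\nu$ in $O(3,\mathbb C)$, which has dimension one. Together they have transcendence degree $3n-1$. Some $2n-1$ scalar products complete $y_1,\dots,y_n$ to a transcendence basis. The condition is thus nonempty, and it is open by the Jacobian criterion.

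Let $K=\mathbb C(\eta_1,\dots,\eta_{2n})$. The domain $K[y]\subset\mathbb C(x)$ has transcendence degree $n-1$ over $K$. The relations among the $y_i$ over $K$ therefore form a principal ideal. This ideal is homogeneous, because a torus in $SO(3,\mathbb C)$ rescales $\nu$ and fixes $K$. If its generator has degree $e'$, then

$$
r(l)=N(l)-N(l-e')=\frac{e'\,l^{n-2}}{(n-2)!}+O(l^{n-3}). \tag{11}
$$

It remains to prove that $e'\le e$. Extend scalars to $K$, and consider the quadratic invariants

$$
\eta_i'=\eta_i\otimes1-\eta_{2n}\otimes c_i\in M_0\otimes_{\mathbb C}K,\qquad c_i=\eta_i/\eta_{2n},\quad 1\le i\le2n-1 .
$$

The scalars $c_i$ are algebraically independent, and the sequence is regular when they are specialized to zero. Hence it is regular on $\mathbb C[x]\otimes K$, and so on the summand $M_l\otimes K$. The quotient of $M_l\otimes K$ by this sequence has Hilbert series $t^lT_l$. Its part of degree $l+2n$ has dimension $\pi_l(2n)$.

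The $K$-linear map $f\otimes\kappa\mapsto\kappa\,(f\cdot\nu^{\otimes l})\in\mathbb C(x)$ factors through this quotient. The image of the part of degree $l+2n$ contains $\eta_{2n}^{\,n}K[y]_l=K[y]_l$. Thus $r(l)\le\pi_l(2n)$ for all $l$. Comparing (10) with (11) gives $e'\le e$. ∎

**Proof of Lemma 5.2.** Since $\dim\mathbb C[y]_4=35$, one nontrivial relation suffices.

Let $X$ be the $3\times4$ matrix of inputs, and put $G=X^{\mathsf T}X$. The $\eta_i$ are nine independent linear forms on the ten-dimensional space of symmetric matrices. Let $Z$ span their common kernel, and choose a linear map $G_0$ with $\eta(G_0(c))=c$. Put $A(c,z)=G_0(c)+zZ$. Then $G=A(\eta(x),z(x))$ for an invariant $z(x)$.

Let $k\le4$ be the degree of $\det A$ in $z$. We have $k\ge1$, since otherwise $\det G=0$ would be an algebraic relation among the $\eta_i$. For a constant vector $v\in\mathbb C^4$, define

$$
\Phi(c,Y)=\operatorname{Res}_z\big(\det A,\;Y^{\mathsf T}\operatorname{adj}(A)\,v\big),
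$$

using the formal degrees $k$ and $3$. This polynomial is homogeneous of degree $k$ in $Y$.

The symmetric matrices of rank at most two form a variety of dimension seven. For generic $c\in\mathbb C^9$, every root $z$ of $\det A(c,z)$ therefore gives a matrix of rank three. Fix such a $c$, at which $\det A$ has degree $k$, and choose $v$ outside the kernels of the corresponding adjugates. Then $\Phi(c,Y)$ is a product of nonzero linear forms, so $\Phi\ne0$.

By the Cauchy–Binet formula, $\operatorname{adj}G=ww^{\mathsf T}$, where $w$ is the vector of signed maximal minors of $X$. Since $Xw=0$ and $y=X^{\mathsf T}\nu$, we have $y^{\mathsf T}\operatorname{adj}G=0$. At $(c,Y)=(\eta(x),y)$, both arguments of the resultant thus vanish at $z(x)$. Hence $y_1^{4-k}\,\Phi(\eta,y)=0$ is the required relation. ∎

## Appendix E. Proof of Proposition 5.3

In a generalized integrity basis, the secondary covariants of level at least $s$ are linearly independent over $\mathbb R[\eta_1,\dots,\eta_s]$.

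**Part 1.** For $l=4$, the expansion (5) requires $35$ covariants of degree $4$ at level $9$. This contradicts Lemma 5.2.

For $l\ge8$, Lemma 5.1 with $e=8$ allows at most

$$
\binom{l+3}3-\binom{l-5}3=4l^2-16l+36
$$

covariants of degree $l$ at levels $8$ and $9$ together. For $8\le l\le16$, the expansion of [3] requires $\binom{l+3}3$ of them. For $l\ge17$, it requires

$$
4(2l+1)+2(l-3)(2l+1)=4l^2-2l-2 .
$$

Both numbers exceed the bound.

**Part 2.** Suppose that an expansion satisfies (4). For large $m$, comparing coefficients of $t^{2m}$ in $T_l$ gives

$$
\pi_l(2m)=\sum_{s\ge2n}\alpha_s\binom{m+s-2n}{s-2n}.
$$

Both sides are polynomials in $m$, so $\sum_{s\ge2n}\alpha_s=\pi_l(0)$. If the expansion is realized, Lemma 5.1 forces

$$
\pi_l(0)\le N(l)-N(l-e). \tag{12}
$$

The number $\pi_l(0)$ is the sum of the coefficients of the negative powers of $u$ in (9). Up to $O(l^{n-4})$, only the terms $k=n-1$, $n-2$ and $n-3$ contribute. They give, respectively,

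$$
-2^{n-1}\binom{n+l-1}{n-2},\qquad
n2^{n-2}\left[\binom{n+l}{n-2}+\frac n2\binom{n+l-1}{n-3}\right],\qquad
-2^{n-5}n(n+1)(n+3)\binom{n+l}{n-3}.
$$

Expanding in $l$, we obtain

$$
\begin{aligned}
\pi_l(0)&=\frac{e\,l^{n-2}}{(n-2)!}-2^{n-5}(n^3-4n^2-n+8)\,\frac{l^{n-3}}{(n-3)!}+O(l^{n-4}),\\
N(l)-N(l-e)&=\frac{e\,l^{n-2}}{(n-2)!}-\frac{e(e-n)}2\,\frac{l^{n-3}}{(n-3)!}+O(l^{n-4}).
\end{aligned}
$$

For $n\ge4$ we have $2^{n-2}\ge n$, and hence $e-n\ge n(n-3)$. It follows that

$$
\frac{e(e-n)}2-2^{n-5}(n^3-4n^2-n+8)\;\ge\;2^{n-5}(3n^3-16n^2+25n-8)\;>\;0 .
$$

Thus (12) fails for all sufficiently large $l$. ∎
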